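\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}

\title{Nonlinear Full Information and Moving Horizon Estimation:\\
Short Proofs of Robust Global Asymptotic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short, self-contained proofs of the robust global asymptotic stability (RGAS) theorems of Kn\"ufer and M\"uller for full information estimation (FIE) and moving horizon estimation (MHE).
For a time-discounted incrementally input-output-to-state stable (i-IOSS) system with a compatible cost, the FIE estimate follows, with its original gains, from one chain of inequalities.
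This condenses the known argument but does not replace its idea.
The further simplification concerns MHE.
There we assume that the FIE estimate yields a global contraction over the horizon, which in the sum-based case is subadditive or has a $\K_\infty$ margin.
All three MHE theorems then follow from one induction that never unrolls the error recursion.
In the max-based case, we obtain closed-form MHE gains that decrease to the FIE gains, uniformly in time, as the horizon grows.
Finally, we correct an off-by-one error in the original formulas for the MHE disturbance gains.
\end{abstract}

\noindent\textbf{Key words:} Moving horizon estimation, Full information estimation, Robust stability, Nonlinear systems, Detectability

\section{Introduction}

Feedback control and monitoring often depend on a state that is visible only through noisy outputs.
Full information estimation (FIE) reconstructs this state from a trajectory that explains all measurements at nearly minimal cost.
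Moving horizon estimation (MHE) keeps only the last $K$ measurements and uses one of its own earlier estimates as a prior.
For both schemes, one seeks a bound on the error in which the initial error and each past disturbance are gradually forgotten.

Such bounds rest on incremental input-output-to-state stability (i-IOSS), which goes back to \cite{SW97} and is studied in time-discounted form in \cite{ART21,KM20}.
Convergent disturbances are treated in \cite{RJ12}, bounded disturbances in \cite{Ji16,M17}, and exponentially discounted costs in \cite{KM18}.
The central result of Kn\"ufer and M\"uller \cite[Theorem~11]{KM} is that FIE is robustly globally asymptotically stable (RGAS) for every i-IOSS system whose cost is compatible with the i-IOSS estimate.
Under contraction hypotheses, they deduce three theorems on MHE \cite[Theorems~14, 18, and~20]{KM}.\footnote{All statement and equation numbers for \cite{KM} refer to its arXiv version.}

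The known FIE proof combines i-IOSS, the triangle inequality, compatibility, and the feasibility of the true trajectory.
Lyapunov versions appear in \cite[Proposition~2]{S23} and \cite[Theorem~9]{MKZ}, and a related result is obtained in \cite{Hu21}.
The same pattern underlies instance optimal decoding in inverse problems \cite[Theorem~1]{KG18}.
The passage from FIE to MHE is due to \cite{Hu17}.
In \cite{KM}, as in \cite[Lemma~2]{Hu21} and \cite[Corollary~1]{S23}, one writes $t=nK+l$, unrolls the error recursion $n$ times, inserts the start-up interval, and reindexes the resulting terms.

This work contributes the following.
First, we prove the FIE theorem at full strength, for the max-based and the sum-based formulation together, with no intermediate result.
The proof is shorter to write, but it has the same four ingredients as that of \cite{KM}, and we have not found one with fewer.
For this theorem taken alone, we therefore fall short of a simpler idea and simplify only the presentation.
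Second, under the contraction hypotheses of \cite{KM}, we derive all three MHE theorems from one induction.
The gains are defined so that applying the contraction to a term just makes that term $K$ steps older, and nothing has to be unrolled.
Third, for the max-based theorem on increasing horizons, we replace the supremum over infinitely many horizons by a closed formula.
Its $\KL$ property and its monotonicity are immediate, and the convergence to the FIE gains becomes uniform in time.
Fourth, we show that the disturbance gains printed in \cite[Theorems~14 and~20]{KM} can fail at ages that are multiples of $K$.
We prove these two theorems with corrected values at those ages and with no loss elsewhere.

Section~\ref{sec:setup} contains the setup and the induction.
FIE is treated in Section~\ref{sec:fie} and MHE in Section~\ref{sec:mhe}, and Section~\ref{sec:concl} concludes.
No proof relies on an outside result.

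\section{Preliminaries and Setup}\label{sec:setup}

Let $\mathbb X,\mathbb U,\mathbb W,\mathbb V,\mathbb Y$ be metric spaces, with all metrics written $|\cdot,\cdot|$.
Fix nominal points $0\in\mathbb W$ and $0\in\mathbb V$ and put $|\cdot|:=|\cdot,0|$.
For arbitrary maps $f$ and $h$, consider
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t),u(t),v(t)),\qquad t\in\N=\{0,1,\dots\}.
\end{equation}
The input $u$ and the output $y$ are known, whereas $x(0)$ and the disturbances $w,v$ are not.

\begin{definition}[Comparison Functions]
A function on $[0,\infty)$ is of class $\K$ if it is continuous, strictly increasing, and zero at zero, and of class $\K_\infty$ if it is also unbounded.
A function $\theta$ on $[0,\infty)\times\N$ is of class $\KL$ if each $\theta(\cdot,s)$ is of class $\K$ and each $\theta(r,\cdot)$ is nonincreasing with limit zero.
It is \emph{summable} if $\sum_{s\ge0}\theta(\cdot,s)$ is bounded by a $\K$-function.
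\end{definition}

We write $\kappa^n$ for the $n$-fold composition of $\kappa\in\K$.
If $\kappa(r)<r$ for all $r>0$, then $\kappa^n(r)$ decreases to a fixed point of $\kappa$, hence to zero.
As in \cite{KM}, the symbol $\oplus$ stands either for $+$ (the \emph{sum-based} case) or for $\max$ (the \emph{max-based} case), and an empty $\bigoplus$ is zero.

It is convenient to collect the unknowns of an estimation problem in one list, as is done in \cite{Hu21}.
On a window $[t-k,t]$ with given input, a \emph{candidate} $z=(z_i)$ consists of an initial state $\chi(t-k)$ and disturbances $\omega(t-\tau),\nu(t-\tau)$ for $1\le\tau\le k$.
Through \eqref{eq:sys}, it generates $k$ outputs and an end state $\chi_z$ at time $t$.
Given a prior $\bar x\in\mathbb X$ and functions $\beta,\gamma,\delta,\hat\beta,\hat\gamma,\hat\delta\in\KL$, each entry has a nominal value and two weights:
\[
\begin{array}{c|ccc}
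z_i & \bar z_i & g_i(r) & \hat g_i(r)\\ \hline
\chi(t-k) & \bar x & \beta(r,k) & \hat\beta(r,k)\\
\omega(t-\tau) & 0 & \gamma(r,\tau) & \hat\gamma(r,\tau)\\
\nu(t-\tau) & 0 & \delta(r,\tau) & \hat\delta(r,\tau)
\end{array}
\]
We call the second argument of a $\KL$-function the \emph{age} of the term.

\begin{definition}[Time-Discounted Cost Function]
The cost of a candidate is $J(z):=\bigoplus_i\hat g_i(|z_i,\bar z_i|)$.
\end{definition}

\begin{assumption}[i-IOSS and Compatibility]\label{ass}
There is $\alpha\in\K_\infty$ such that, on every window and for every input, any two candidates $z,z'$ with the same outputs satisfy
\begin{equation}\label{eq:ioss}
\alpha(|\chi_z,\chi_{z'}|)\le\bigoplus_i g_i(|z_i,z_i'|).
\end{equation}
Moreover, there is $B>0$ such that, for all $r\ge0$ and $s\in\N$,
\begin{equation}\label{eq:comp}
\beta(2r,s)\le B\hat\beta(r,s),\qquad \gamma(2r,s)\le B\hat\gamma(r,s),\qquad \delta(2r,s)\le B\hat\delta(r,s).
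\end{equation}
\end{assumption}

This follows from \cite[Assumption~1]{KM}.
Indeed, every candidate extends to a solution of infinite length, and \eqref{eq:ioss} is the i-IOSS estimate of \cite[Definition~4]{KM} for equal inputs and outputs.

For a solution of \eqref{eq:sys} and a sequence of estimates $\hat x(t)$, put
\[
e(t):=\alpha(|x(t),\hat x(t)|),\qquad \Delta:=|x(0),\hat x(0)|.
\]
All our error bounds have the form $e(t)\le E[b,c,d](t)$, where
\[
E[b,c,d](t):=b(\Delta,t)\oplus\bigoplus_{\tau=1}^{t}\Big(c(|w(t-\tau)|,\tau)\oplus d(|v(t-\tau)|,\tau)\Big).
\]
An estimator is \emph{RGAS} if such a bound holds with fixed $b,c,d\in\KL$ for all times, initial estimates, and solutions.
Given a horizon $K\ge1$, the part of the bound due to the current window is
\[
D(t):=\bigoplus_{\tau=1}^{\min\{t,K\}}\Big(c(|w(t-\tau)|,\tau)\oplus d(|v(t-\tau)|,\tau)\Big).
\]

The next statement is a comparison argument of the usual discrete Gronwall type.
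It is the only induction on time in this paper.

\begin{proposition}[Aging]\label{prop}
Let $K\ge1$, let $b,c,d$ be nonnegative functions, and let $\kappa\in\K$ satisfy
\begin{equation}\label{eq:sub}
\kappa(r\oplus r')\le\kappa(r)\oplus\kappa(r')\qquad\text{for all }r,r'\ge0.
\end{equation}
For $\theta\in\{b,c,d\}$, define
\begin{equation}\label{eq:age}
\theta_K(r,s):=\begin{cases}\theta(r,s)&\text{for }s\le K,\\ \kappa(\theta_K(r,s-K))&\text{for }s>K.\end{cases}
\end{equation}
Suppose that $e(t)\le b(\Delta,t)\oplus D(t)$ for $t\le K$ and that $e(t)\le\kappa(e(t-K))\oplus D(t)$ for $t>K$.
Then $e(t)\le E[b_K,c_K,d_K](t)$ for all $t\in\N$.
\end{proposition}

\begin{proof}
For $t\le K$, the claim is the first hypothesis.
Let $t>K$ and assume the claim at time $t-K$.
By \eqref{eq:sub}, we may apply $\kappa$ to that bound term by term, and by \eqref{eq:age} this raises each age by $K$:
\[
\kappa(e(t-K))\le b_K(\Delta,t)\oplus\bigoplus_{\tau=K+1}^{t}\Big(c_K(|w(t-\tau)|,\tau)\oplus d_K(|v(t-\tau)|,\tau)\Big).
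\]
The missing terms, those with $\tau\le K$, are exactly $D(t)$.
\end{proof}

In closed form, $\theta_K(r,nK+l)=\kappa^n(\theta(r,l))$ for $n\ge0$ and $1\le l\le K$.
Condition \eqref{eq:sub} always holds in the max-based case.

\section{Full Information Estimation}\label{sec:fie}

\begin{definition}[FIE]\label{def:fie}
Fix $A\ge1$ and an initial estimate $\hat x(0)$.
At time $t$, use the window $[0,t]$ and the prior $\bar x=\hat x(0)$.
A candidate is \emph{feasible} if it generates the measured outputs.
Select any feasible $\hat z$ with
\begin{equation}\label{eq:opt}
J(\hat z)\le A\inf\{J(z): z\text{ feasible}\},
\end{equation}
and put $\hat x(t):=\chi_{\hat z}$.
\end{definition}

As in \cite{KM}, the scheme presupposes that such a $\hat z$ exists; see Remark~\ref{rem:ex}.
At $t=0$, the only choice is the prior.

\begin{theorem}[RGAS of FIE; {\cite[Theorem~11]{KM}}]\label{thm:fie}
Under Assumption~\ref{ass}, FIE satisfies
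\begin{equation}\label{eq:fie}
e(t)\le E[b,c,d](t)
\end{equation}
for all $t\in\N$, all initial estimates, and all solutions of \eqref{eq:sys}, with the $\KL$-functions
\begin{gather*}
b(r,s):=\beta(2r,s)\oplus AB\hat\beta(r,s),\qquad
c(r,s):=\gamma(2r,s)\oplus AB\hat\gamma(r,s),\\
d(r,s):=\delta(2r,s)\oplus AB\hat\delta(r,s).
\end{gather*}
\end{theorem}

\begin{proof}
Let $z$ be the true candidate, which is feasible, and put $r_i:=|z_i,\bar z_i|$ and $\hat r_i:=|\hat z_i,\bar z_i|$.
Since $|z_i,\hat z_i|\le2\max\{r_i,\hat r_i\}$, compatibility \eqref{eq:comp} bounds $g_i(|z_i,\hat z_i|)$ by $g_i(2r_i)$ or by $B\hat g_i(\hat r_i)$.
Hence \eqref{eq:ioss} and \eqref{eq:opt} give
\[
e(t)\le\Big(\bigoplus_i g_i(2r_i)\Big)\oplus BJ(\hat z)
\le\bigoplus_i\big(g_i(2r_i)\oplus AB\hat g_i(r_i)\big)=E[b,c,d](t).\qedhere
\]
\end{proof}

If $\gamma,\delta,\hat\gamma,\hat\delta$ are summable, as \cite{KM} assumes in the sum-based case, then so are $c$ and $d$.

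\begin{remark}\label{rem:ex}
Condition \eqref{eq:comp} can always be met by defining $\hat\beta,\hat\gamma,\hat\delta$ as its left-hand sides and taking $B=1$.
If $A>1$ and $f,h$ are continuous, then \eqref{eq:opt} can be met as well.
This is clear when the infimum is positive.
When it is zero, a minimizing sequence converges to $\bar z$, which is then feasible by continuity and has cost zero.
Thus every continuous i-IOSS system admits an RGAS estimator.
\end{remark}

\section{Moving Horizon Estimation}\label{sec:mhe}

\begin{definition}[MHE]
Fix a horizon $K\ge1$.
For $t\le K$, use FIE.
For $t>K$, proceed as in Definition~\ref{def:fie}, but with the window $[t-K,t]$ and the prior $\bar x=\hat x(t-K)$.
\end{definition}

In this section, we assume only that FIE satisfies \eqref{eq:fie} with some $\alpha\in\K_\infty$ and $b,c,d\in\KL$, for all initial estimates, solutions, and admissible selections.
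Theorem~\ref{thm:fie} provides one such estimate.
The MHE problem at time $t\ge K$ is the FIE problem at time $K$ for a shifted solution.
Therefore
\begin{equation}\label{eq:win}
\begin{aligned}
e(t)&\le b(\Delta,t)\oplus D(t)&&\text{for }t\le K,\\
e(t)&\le b\big(\alpha^{-1}(e(t-K)),K\big)\oplus D(t)&&\text{for }t\ge K.
\end{aligned}
\end{equation}

\begin{theorem}[RGAS of MHE; corrected form of {\cite[Theorem~14]{KM}}]\label{thm:mhe}
Suppose that FIE satisfies \eqref{eq:fie} and that some $\kappa\in\K$ satisfies \eqref{eq:sub} and
\begin{equation}\label{eq:con}
b(\alpha^{-1}(r),K)\le\kappa(r)<r\qquad\text{for all }r>0.
\end{equation}
Then MHE with horizon $K$ is RGAS.
Precisely, for all $t\in\N$,
\[
e(t)\le E[b_K,c_K,d_K](t)\le E[\hat b_K,\hat c_K,\hat d_K](t),
\]
where $\theta_K$ is given by \eqref{eq:age} and, for $\theta\in\{b,c,d\}$,
\[
\hat\theta_K(r,s):=\max\big\{\theta_K(r,s),\ \kappa^{\lceil s/K\rceil}(\theta(r,1))\big\}
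\]
is of class $\KL$.
If $\sum_{n\ge0}\kappa^n(r)<\infty$ for all $r$, then each $\hat\theta_K$ is summable.
\end{theorem}

\begin{proof}
By \eqref{eq:win} and \eqref{eq:con}, Proposition~\ref{prop} applies and gives the estimate.

On the block $nK<s\le(n+1)K$, the function $\theta_K(r,\cdot)$ is nonincreasing and starts at $\kappa^n(\theta(r,1))$.
These starting values decrease to zero.
Thus $\hat\theta_K(r,s)=\max_{s'\ge s}\theta_K(r,s')$ decreases to zero in $s$, and it is a maximum of two $\K$-functions of $r$.
Moreover,
\[
\sum_{s\ge0}\hat\theta_K(r,s)\le\theta(r,0)+K\sum_{n\ge0}\kappa^n(\theta(r,1)).
\]
If the last series converges, it does so locally uniformly because its terms increase in $r$.
The right-hand side is then of class $\K$.
\end{proof}

We compare this estimate with the printed one in Remark~\ref{rem:cmp}.
The next theorem describes how the gains behave for increasing horizons.

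\begin{theorem}[Improving Gains; explicit form of {\cite[Theorem~18]{KM}}]\label{thm:imp}
In the max-based case, suppose that FIE satisfies \eqref{eq:fie}, and put $\kappa_k(r):=b(\alpha^{-1}(r),k)$.
Suppose that there is $K_0\in\N$ with $\kappa_{K_0}(r)<r$ for all $r>0$.
For $\theta\in\{b,c,d\}$ and $K\in\N$, define
\[
\bar\theta_K(r,s):=\max\big\{\theta(r,s),\ \mu(\theta(r,0),s+K)\big\},
\]
where
\[
\mu(a,j):=\max\{\kappa_m(a),\ \kappa_{K_0}^m(a)\}\quad\text{with }m=\big\lfloor\sqrt{j/3}\big\rfloor.
\]
Then $\bar\theta_K\in\KL$, and
\begin{itemize}
\item[a)] MHE with any horizon $K\ge K_0$ satisfies $e(t)\le E[\bar b_K,\bar c_K,\bar d_K](t)$ for all $t\in\N$;
\item[b)] $\bar\theta_K\to\theta$ as $K\to\infty$, uniformly on $[0,R]\times\N$ for every $R>0$;
\item[c)] $\bar\theta_{K+1}\le\bar\theta_K$ for all $K\in\N$.
\end{itemize}
\end{theorem}

\begin{proof}
Both $\kappa_m(a)$ and $\kappa_{K_0}^m(a)$ are $\K$-functions of $a$ that decrease to zero in $m$, so $\mu\in\KL$.
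This gives $\bar\theta_K\in\KL$ and c).
It also gives b), since $0\le\bar\theta_K-\theta\le\mu(\theta(R,0),K)$ on $[0,R]\times\N$.

For a), note that $\kappa_K\le\kappa_{K_0}$, so Theorem~\ref{thm:mhe} applies with $\kappa=\kappa_K$.
It suffices to show $\theta_K(r,s)\le\bar\theta_K(r,s)$, which is clear for $s\le K$.
Otherwise $nK<s\le(n+1)K$ for some $n\ge1$, and $\theta_K(r,s)\le\kappa_K^n(a)$ with $a=\theta(r,0)$.
Since $s+K\le3nK$, one of $K$ and $n$ is at least $m=\lfloor\sqrt{(s+K)/3}\rfloor$.
If $K\ge m$, then $\kappa_K^n(a)\le\kappa_K(a)\le\kappa_m(a)$.
If $n\ge m$, then $\kappa_K^n(a)\le\kappa_{K_0}^n(a)\le\kappa_{K_0}^m(a)$.
\end{proof}

In words, a term that has left the window has been contracted either once over a long horizon or many times.
The square root is the price of treating all horizons by one formula.
For a fixed horizon, the gains $\theta_K$ are at least as good.

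In the sum-based case, condition \eqref{eq:sub} can be traded for a margin in the contraction.
The conversion of sums into maxima below is the one used in \cite{KM}, where the case distinction is credited to \cite{AR19,M17}.
We carry it out on a single window, after which Proposition~\ref{prop} applies again.

\begin{theorem}[RGAS of MHE, $\oplus=+$; corrected form of {\cite[Theorem~20]{KM}}]\label{thm:sum}
In the sum-based case, suppose that FIE satisfies \eqref{eq:fie} and that some $\kappa,\rho\in\K_\infty$ satisfy
\[
b(\alpha^{-1}(r),K)+\rho(r)\le\kappa(r)<r\qquad\text{for all }r>0.
\]
Put $\zeta(r):=r+\kappa(\rho^{-1}(r))$, and $\theta'(r):=\zeta\big(2\sum_{\tau=1}^K\theta(r,\tau)\big)$ for $\theta\in\{c,d\}$.
Then MHE with horizon $K$ satisfies, for all $t\in\N$,
\[
e(t)\le\max\Big\{\tilde b(\Delta,t),\ \max_{1\le\tau\le t}\tilde c(|w(t-\tau)|,\tau),\ \max_{1\le\tau\le t}\tilde d(|v(t-\tau)|,\tau)\Big\}
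\]
with the $\KL$-functions
\begin{align*}
\tilde b(r,s)&:=\max\big\{\kappa^{\lfloor s/K\rfloor}(2b(r,s\bmod K)),\ \kappa^{\lfloor s/K\rfloor+1}(2b(r,0))\big\},\\
\tilde\theta(r,s)&:=\kappa^{\max\{\lceil s/K\rceil-1,\,0\}}(\theta'(r)),\qquad\theta\in\{c,d\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $M(t)$ be the maximum of $c'(|w(t-\tau)|)$ and $d'(|v(t-\tau)|)$ over $1\le\tau\le\min\{t,K\}$.
Replacing each $|w|$ and each $|v|$ in $D(t)$ by its maximum over the window gives $\zeta(D(t))\le M(t)$.
Also $2D(t)\le\zeta(D(t))$, because $\rho\le\kappa$.
Hence \eqref{eq:win} yields
\[
e(t)\le\max\{2b(\Delta,t),M(t)\}\qquad\text{for }t<K.
\]
For $t\ge K$ and $a:=e(t-K)$, it yields $e(t)\le\kappa(a)-\rho(a)+D(t)$.
This is at most $\kappa(a)$ if $D(t)\le\rho(a)$, and at most $\zeta(D(t))$ otherwise.
So
\[
e(t)\le\max\{\kappa(e(t-K)),M(t)\}\qquad\text{for }t\ge K.
\]
Since $e(0)\le2b(\Delta,0)$, Proposition~\ref{prop} applies with $\oplus=\max$, the age-independent gains $c',d'$, and the initial gain $b'$ given by $b'(r,s):=2b(r,s)$ for $s<K$ and $b'(r,K):=\kappa(2b(r,0))$.
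The resulting gains are $\tilde c$, $\tilde d$, and $b'_K(r,s)=\kappa^{\lfloor s/K\rfloor}(2b(r,s\bmod K))$.
Finally, $\tilde b(r,s)=\max_{s'\ge s}b'_K(r,s')$, and the $\KL$ property follows as in Theorem~\ref{thm:mhe}.
\end{proof}

\begin{remark}[Comparison with the printed gains]\label{rem:cmp}
The gains in \cite[(27)]{KM} are
\[
P_\theta(r,s)=\max\big\{\kappa^{\lfloor s/K\rfloor}(\theta(r,s\bmod K)),\ \kappa^{\lfloor s/K\rfloor+1}(\theta(r,0))\big\}.
\]
Unless $s$ is a positive multiple of $K$, the first entry equals $\theta_K(r,s)$.
At $s=nK$ with $n\ge1$, we still have $\theta_K(r,s)\le P_\theta(r,s)$ whenever $\theta(r,K)\le\kappa(\theta(r,0))$.
This holds for the initial error, since $b(\Delta,K)\le\kappa(e(0))\le\kappa(b(\Delta,0))$ by \eqref{eq:con} and \eqref{eq:fie}.
Likewise, Theorem~\ref{thm:sum} differs from \cite[Theorem~20]{KM} only in that the latter has the exponent $\lfloor s/K\rfloor$ in $\tilde c$ and $\tilde d$.
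Both theorems thus recover the printed bounds, except for the disturbance terms whose age is a multiple of $K$.

For these terms, the printed bounds are false in general.
Take $\mathbb X=\mathbb W=\mathbb V=\mathbb R$ and the system $x(t+1)=w(t)$, $y(t)=0$.
In both formulations, it is i-IOSS with
\[
\alpha(r)=r,\qquad\beta(r,s)=\lambda^sr,\qquad\gamma(r,s)=\delta(r,s)=2^{1-s}r,\qquad\lambda=10^{-3}.
\]
Use the cost of Remark~\ref{rem:ex} with $A=B=1$, so that $b(r,1)\le4\lambda r$, $c(1,0)\le8$, and $c(1,1)\le4$.
For $K=1$, all hypotheses of both theorems hold with $\kappa(r)=8\lambda r$ and $\rho(r)=4\lambda r$, and then $\zeta(r)=3r$.
Let $x(0)=\hat x(0)=0$, $w(0)=1$, and $v(0)=0$.
The zero candidate is the unique minimizer at $t=1$, so $e(1)=1$.
However, the printed bounds are $\kappa(c(1,0))\le0.064$ and $\kappa(\zeta(2c(1,1)))\le0.192$.
The reason is that a disturbance of age $K$ still lies in the window and has not yet been contracted.
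The qualitative RGAS conclusions of \cite{KM} are not affected.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under i-IOSS and compatibility, the FIE estimate of \cite{KM} takes one chain of inequalities, which is a condensed form of the known proof.
Under the additional contraction hypotheses of \cite{KM}, the MHE estimates follow from Proposition~\ref{prop}, whose recursive gains remove the unrolling and correct the terms at multiples of the horizon.
In the max-based case, a closed formula gives gains that decrease to those of FIE uniformly in time.
We have not weakened the contraction hypotheses, and we do not address the question raised in \cite{KM} of obtaining them without an eventually exponential i-IOSS condition.

\end{document}
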